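# A short proof of strong convergence of a self-adaptive CQ-type algorithm for the consistent two-operator split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jailoka, Suanoom, Khuangsatung and Suantai proved that a self-adaptive CQ-type algorithm converges strongly for every consistent split feasibility problem with two bounded linear operators in real Hilbert spaces. They assume that the control sequences $\{\beta_k\}\subset(0,1)$ and $\{\mu_k\}\subset(0,4)$ satisfy $\beta_k\to0$, $\sum\beta_k=\infty$ and $\inf\mu_k(4-\mu_k)>0$. We give a short proof consisting of one recursive inequality and one weak limit. It needs no preliminary bound on the iterates, no distinction between monotone and nonmonotone behaviour, and no auxiliary lemma on real sequences. The proof uses only $\sum\beta_k=\infty$ and $\beta_k/(\mu_k(4-\mu_k))\to0$. Unless the algorithm stops at a solution, the limit is the solution of minimum norm.

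*2020 Mathematics Subject Classification.* 47J25, 90C25.

*Key words and phrases.* Split feasibility problem, CQ algorithm, minimum-norm solution, strong convergence.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, $A:H_1\to H_2$ a bounded linear operator, and $C\subseteq H_1$, $Q\subseteq H_2$ nonempty closed convex sets. The *split feasibility problem* of Censor and Elfving [4] asks for $x\in C$ with $Ax\in Q$. Byrne's *CQ algorithm* [3] for this problem is
$$x_{k+1}=P_C\big(x_k-\lambda A^*(I-P_Q)Ax_k\big),\qquad 0<\lambda<2/\|A\|^2 .$$
López et al. [8] replaced $\lambda$ by a stepsize computed from $x_k$, so that $\|A\|$ need not be known. Vinh et al. [12] obtained strong convergence with this stepsize by multiplying the argument of $P_C$ by a factor $1-\beta_k$.

Jailoka et al. [6] added a second bounded linear operator $B:H_1\to H_2$ and a second nonempty closed convex set $\tilde Q\subseteq H_2$, and considered the problem of finding
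$$x\in C\quad\text{with}\quad Ax\in Q\ \text{ and }\ Bx\in\tilde Q. \tag{1.1}$$
Their main theorem [6, Theorem 3.1] concerns Algorithm 1 below. It says that if (1.1) has a solution, then the iterates converge strongly to a solution, provided that

- **(C1)** $\beta_k\to0$ and $\sum_k\beta_k=\infty$;
- **(C2)** $\inf_k\mu_k(4-\mu_k)>0$.

Proofs of such theorems usually rest on an inequality
$$\|x_{k+1}-x^*\|^2\le(1-\beta_k)\|x_k-x^*\|^2+\beta_k\delta_k, \tag{1.2}$$
and the difficulty is to control $\delta_k$. In [6] the iterates are first shown to be bounded. The argument then splits according to whether $\|x_k-x^*\|$ is eventually monotone, and uses the lemmas of Xu [14] and Maingé [9].

There are shorter arguments for related iterations. Khatibzadeh and Mohebbi [7, Theorem 2.3] prove boundedness, write $\delta_k$ in terms of squared distances, and leave the work of the two cases to a lemma of Saejung and Yotkaew [11]. Barros et al. [1, Lemma 3.1], working in $\mathbb R^n$, use another scalar lemma, proved by examining the indices at which a sequence crosses a level. A further device keeps the descent term, divided by $\beta_k$, inside $\delta_k$. We know it from work on split fixed point problems; see Wang and Xu [13]. In the versions known to us, one must still prove that the iterates are bounded and that $\limsup\delta_k$ is finite before estimating this upper limit.

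This suggests a question: can $\delta_k$ be chosen so that $\limsup\delta_k\le0$ follows with no prior information on the iterates?

It can. We take $\delta_k=\|x^*\|^2-(1-\beta_k)m_k$, where $x^*$ is the minimum-norm solution and $m_k$ is a squared norm plus an increasingly heavy penalty on infeasibility. Along any subsequence on which $m_k$ is bounded, the first term supplies a weak cluster point and the second makes that point a solution. Its norm is therefore at least $\|x^*\|$, which is all that is needed.

The ingredients have precedents. The norm identity is used as in [7], and the descent term is retained as just described. Comparing $\|x^*\|^2$ with a penalized value is the idea behind the analysis of Tikhonov-regularized steepest descent by Cominetti, Peypouquet and Sorin [5], which May [10] adapted to gradient projection. There the comparison passes through the minimizers of auxiliary regularized problems, whereas we make it directly at the iterates. Our contribution is this combination, which removes the preparatory steps listed above.

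Section 2 lists the textbook facts we use, and Section 3 contains the proof. Section 4, which is not needed for the main theorem, applies the same argument to the relaxed algorithm of [6] for sublevel sets of convex functions with bounded subdifferentials.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The following facts about a real Hilbert space $H$ can be found in [2]. Bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, bounded linear operators preserve weak convergence, and the norm is weakly lower semicontinuous. For $y,w\in H$ and $\beta\in\mathbb R$,
$$\|(1-\beta)y+\beta w\|^2=(1-\beta)\|y\|^2+\beta\|w\|^2-\beta(1-\beta)\|y-w\|^2. \tag{2.1}$$

Let $K\subseteq H$ be nonempty, closed and convex. The metric projection $P_K$ satisfies $\langle x-P_Kx,z-P_Kx\rangle\le0$ for all $x\in H$ and $z\in K$. Two rearrangements of this inequality are
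$$\langle x-P_Kx,\,x-z\rangle\ge\|x-P_Kx\|^2, \tag{2.2}$$
$$\|P_Kx-z\|^2\le\|x-z\|^2-\|x-P_Kx\|^2. \tag{2.3}$$

## 3. The self-adaptive CQ-type algorithm and a short convergence proof

In this section we assume that:

- $C\subseteq H_1$ and $Q,\tilde Q\subseteq H_2$ are nonempty closed convex sets in real Hilbert spaces;
- $A,B:H_1\to H_2$ are bounded and linear;
- the solution set $\Gamma$ of (1.1) is nonempty.

Since $\Gamma$ is closed and convex, it has a unique point of minimum norm, $x^*:=P_\Gamma0$.

**Algorithm 1** ([6]). Fix $\{\beta_k\}\subset(0,1)$, $\{\mu_k\}\subset(0,4)$ and $x_0\in H_1$, and put $x_1=P_Cx_0$. Given $x_k$, compute
$$a_k=(I-P_Q)Ax_k,\qquad b_k=(I-P_{\tilde Q})Bx_k,$$
$$r_k=\|a_k\|^2+\|b_k\|^2,\qquad v_k=A^*a_k+B^*b_k .$$
If $v_k=0$, stop; the sequence is then regarded as constant from $x_k$ on. Otherwise put
$$\lambda_k=\frac{\mu_kr_k}{\|v_k\|^2},\qquad u_k=x_k-\frac{\lambda_k}{2}v_k,\qquad x_{k+1}=P_C\big[(1-\beta_k)u_k\big].$$

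Every $x_k$ with $k\ge1$ lies in $C$. We write $c_k:=\mu_k(4-\mu_k)/4\in(0,1]$ and, when $v_k\ne0$,
$$d_k:=\frac{r_k}{\|v_k\|},\qquad m_k:=\|u_k\|^2+\frac{c_k}{\beta_k}\,d_k^2 .$$

**Lemma 3.1.** *If $v_k=0$, then $x_k\in\Gamma$. If $v_k\neq0$, then*
$$\|x_{k+1}-x^*\|^2\le(1-\beta_k)\|x_k-x^*\|^2+\beta_k\big(\|x^*\|^2-(1-\beta_k)m_k\big). \tag{3.1}$$

*Proof.* Since $Ax^*\in Q$ and $Bx^*\in\tilde Q$, (2.2) gives
$$\langle v_k,x_k-x^*\rangle=\langle a_k,Ax_k-Ax^*\rangle+\langle b_k,Bx_k-Bx^*\rangle\ge r_k .$$
If $v_k=0$, this forces $a_k=b_k=0$, so $x_k\in\Gamma$. If $v_k\ne0$, it gives
$$\|u_k-x^*\|^2\le\|x_k-x^*\|^2-\lambda_kr_k+\tfrac14\lambda_k^2\|v_k\|^2=\|x_k-x^*\|^2-c_kd_k^2. \tag{3.2}$$
By (2.3), and by (2.1) with $y=u_k-x^*$ and $w=-x^*$,
$$\begin{aligned}\|x_{k+1}-x^*\|^2&\le\|(1-\beta_k)u_k-x^*\|^2\\&=(1-\beta_k)\|u_k-x^*\|^2+\beta_k\|x^*\|^2-\beta_k(1-\beta_k)\|u_k\|^2 .\end{aligned}$$
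Inserting (3.2) gives (3.1). $\square$

**Lemma 3.2.** *If Algorithm 1 does not stop and $\beta_k/c_k\to0$, then $\liminf_k m_k\ge\|x^*\|^2$.*

*Proof.* We may assume that $\ell:=\liminf_k m_k$ is finite. Since $\|u_k\|^2\le m_k$, there is a subsequence along which $m_k\to\ell$ and $u_k\rightharpoonup z$ for some $z\in H_1$. All limits below are taken along this subsequence.

We have $d_k^2\le m_k\beta_k/c_k\to0$. By the Cauchy–Schwarz inequality, $\|v_k\|^2\le Lr_k$ with $L=\|A\|^2+\|B\|^2$. Hence
$$\|x_k-u_k\|=\tfrac12\mu_kd_k\to0,\qquad \|a_k\|^2+\|b_k\|^2=r_k\le Ld_k^2\to0. \tag{3.3}$$
Thus the points $x_k\in C$, $Ax_k-a_k\in Q$ and $Bx_k-b_k\in\tilde Q$ converge weakly to $z$, $Az$ and $Bz$, respectively. The three sets are weakly closed, so $z\in\Gamma$. Therefore
$$\|x^*\|^2\le\|z\|^2\le\liminf\|u_k\|^2\le\ell. \qquad\square$$

**Theorem 3.3.** *Under the assumptions of this section, suppose that*
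$$\sum_{k=1}^\infty\beta_k=\infty\qquad\text{and}\qquad\frac{\beta_k}{\mu_k(4-\mu_k)}\to0, \tag{3.4}$$
*as is the case under* (C1) *and* (C2). *Then the sequence generated by Algorithm 1 converges strongly to a solution of* (1.1). *If the algorithm does not stop, the limit is $x^*=P_\Gamma0$.*

*Proof.* If the algorithm stops, it does so at a solution, by Lemma 3.1. Suppose that it does not stop, and let $\varepsilon>0$. By (3.4), $\beta_k\le\beta_k/c_k\to0$. So by Lemma 3.2 there is an $N$ such that $\|x^*\|^2-(1-\beta_k)m_k\le\varepsilon$ for all $k\ge N$. For these $k$, (3.1) yields
$$\|x_{k+1}-x^*\|^2-\varepsilon\le(1-\beta_k)\big(\|x_k-x^*\|^2-\varepsilon\big).$$
Iterating, we get
$$\|x_{n+1}-x^*\|^2\le\varepsilon+\|x_N-x^*\|^2\prod_{k=N}^n(1-\beta_k),\qquad n\ge N.$$
The product is at most $\exp(-\sum_{k=N}^n\beta_k)$, which tends to $0$. Hence $\limsup_n\|x_n-x^*\|^2\le\varepsilon$ for every $\varepsilon>0$. $\square$

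**Remark 3.4.** Theorem 3.3 contains [6, Theorem 3.1] together with the identification of the limit in [6, Remark 3.1]. Its proof is the standard argument for Xu's lemma [14], written out so that only Section 2 is used. Boundedness of $\{x_k\}$ is obtained only as a consequence of convergence.

**Remark 3.5.** Condition (3.4) allows $\mu_k$ to approach $0$ or $4$. Weakened control conditions for related Halpern iterations have been studied before [16], and we regard (3.4) as a by-product of the proof.

It is not enough that the ratio in (3.4) be bounded, even under (C1). Take $H_1=H_2=C=\mathbb R$, $A=B=I$, $Q=\tilde Q=[1,\infty)$, $x_0=0$, $\beta_k=1/(k+1)$ and $\mu_k=2\beta_k$. The ratio tends to $1/8$. If $x_k\le\frac12$, then
$$x_{k+1}=(1-\beta_k)\big((1-\beta_k)x_k+\beta_k\big)\le\tfrac12(1-\beta_k^2)\le\tfrac12 .$$
So the iterates stay away from $\Gamma=[1,\infty)$.

## 4. The self-adaptive relaxed CQ-type algorithm

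We keep the assumptions of Section 3 and suppose in addition that
$$C=\{f_1\le0\},\qquad Q=\{f_2\le0\},\qquad \tilde Q=\{\tilde f_2\le0\}.$$
Here $f_1:H_1\to\mathbb R$ and $f_2,\tilde f_2:H_2\to\mathbb R$ are convex and everywhere subdifferentiable, hence weakly lower semicontinuous, and their subdifferentials are bounded on bounded sets. Following Yang [15], choose $\xi_k\in\partial f_1(x_k)$, $q_k\in\partial f_2(Ax_k)$ and $\tilde q_k\in\partial\tilde f_2(Bx_k)$, and put
$$\begin{aligned}
C_k&=\{x: f_1(x_k)+\langle \xi_k,x-x_k\rangle\le0\}\supseteq C,\\
Q_k&=\{y: f_2(Ax_k)+\langle q_k,y-Ax_k\rangle\le0\}\supseteq Q,\\
\tilde Q_k&=\{y: \tilde f_2(Bx_k)+\langle \tilde q_k,y-Bx_k\rangle\le0\}\supseteq\tilde Q .
\end{aligned}$$

**Algorithm 2** ([6]). Start from any $x_1\in H_1$ and proceed as in Algorithm 1, with $C_k,Q_k,\tilde Q_k$ in place of $C,Q,\tilde Q$ at step $k$.

We use the notation of Section 3 for the corresponding quantities. The next result contains [6, Theorem 4.2].

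**Theorem 4.1.** *Under the assumptions of this section, let* (3.4) *hold. If Algorithm 2 stops at a point $x_k\in C$, then $x_k\in\Gamma$. If it does not stop, then $x_k\to x^*=P_\Gamma0$.*

*Proof.* Since $Ax_k-a_k\in Q_k$ and $Bx_k-b_k\in\tilde Q_k$,
$$f_2(Ax_k)\le\langle q_k,a_k\rangle,\qquad \tilde f_2(Bx_k)\le\langle\tilde q_k,b_k\rangle. \tag{4.1}$$
We have $x^*\in C_k$, $Ax^*\in Q_k$ and $Bx^*\in\tilde Q_k$, so the inequalities in the proof of Lemma 3.1 remain valid. In particular, $v_k=0$ implies $a_k=b_k=0$, and (4.1) gives the first assertion.

Suppose that the algorithm does not stop, and put $e_k=\|(1-\beta_k)u_k-x_{k+1}\|$. Keeping the last term of (2.3) subtracts $e_k^2$ from the right side of (3.1). Hence (3.1) holds with $m_k$ replaced by $m_k':=m_k+e_k^2/\beta_k$. By the proof of Theorem 3.3, it suffices to show that $\ell:=\liminf_k m_k'\ge\|x^*\|^2$.

Assume that $\ell<\infty$, and pass to a subsequence along which $m_k'\to\ell$ and $u_k\rightharpoonup z$. Along it, (3.3) holds as before, $x_k\rightharpoonup z$, and $e_k^2\le\beta_km_k'\to0$. Hence
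$$\|x_k-x_{k+1}\|\le\|x_k-u_k\|+\beta_k\|u_k\|+e_k\to0 .$$
The subgradients $\xi_k,q_k,\tilde q_k$ are bounded along the subsequence. Since $x_{k+1}\in C_k$, we have $f_1(x_k)\le\langle\xi_k,x_k-x_{k+1}\rangle\to0$, and the right sides in (4.1) also tend to $0$. Weak lower semicontinuity gives $z\in\Gamma$, so $\|x^*\|^2\le\|z\|^2\le\ell$. $\square$

## Conclusion

For a consistent two-operator split feasibility problem, and under (3.4), strong convergence of Algorithm 1 follows from the inequality (3.1) and the fact that no solution has smaller norm than $x^*$. With one more term in the penalty, the same argument covers the relaxed algorithm under the assumptions of Section 4. The algorithms are those of [6], where numerical experiments can be found.
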